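\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,mathpazo,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\vep}{\varepsilon}
\newcommand{\semi}{\mu_{\rm sc}}
\DeclareMathOperator{\ESD}{ESD}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Large deviations for the Laplacian]{Universal large deviations for the Laplacian of a generalized Wigner matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
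\keywords{Laplacian matrices, large deviations, Lindeberg condition, graphons, free convolution, exponential random graphs}
\subjclass[2020]{60B20, 60F10, 05C80, 46L54}

\begin{abstract}
We study the centered Laplacian of an $N\times N$ symmetric matrix with independent entries, whose variances are bounded and converge to a graphon in the cut metric. Under Lindeberg's condition its empirical spectral distribution is known to converge. We prove that under the same assumptions it satisfies a full large deviation principle in the weak topology, with speed $N$ and a rate function that depends only on the graphon. No moment beyond the second is needed, and Lindeberg's condition is necessary for this principle. The rate function is built from relative entropy, the signless Laplacian of the graphon and an operator-valued free convolution. For constant variances it is explicit, and it applies to $G(N,p)$ whenever $Np(1-p)\to\infty$. We also find the limiting Laplacian spectrum of dense exponential random graphs whose variational problem has a unique maximizer, provided that this maximizer is constant and satisfies a stability condition.
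\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The Laplacian of a weighted graph is obtained from the adjacency matrix by changing the diagonal so that every row sums to zero. It generates the random walk on the graph, counts spanning trees, and decides the linear stability of diffusively coupled networks. When the weights are independent, it is a Wigner-type matrix whose diagonal is a function of the other entries. This article asks how likely such a matrix is to have an atypical spectrum.

The typical spectrum is well understood. For i.i.d.\ weights, Bryc, Dembo and Jiang \cite{BDJ} showed that the empirical spectral distribution (ESD) converges to $\gamma\boxplus\semi$, the free convolution of the standard normal and semicircle laws. Random graphs were treated in \cite{DJ,CHHS}. Following the graphon approach of Zhu \cite{Zhu}, Chatterjee and Hazra \cite{CH} proved convergence in probability under three assumptions: bounded variances, Lindeberg's condition, and convergence of the variance profile in the cut metric. They described the limit by its moments and predicted a connection with freeness over amalgamation. In the homogeneous setting, bulk universality is due to Huang and Landon \cite{HL}, and universality of the extreme eigenvalues to Campbell, Luh and O'Rourke \cite{CLO}.

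Large deviations of an ESD are usually not universal. For Gaussian Wigner matrices the speed is $N^2$ (Ben Arous and Guionnet \cite{BG}). For stretched exponential entries, both the speed and the rate function depend on the tail (Bordenave and Caputo \cite{BC14}). Sparse Wigner matrices have another speed again (Augeri \cite{Aug}). Principles with speed $N$ are known for graphs of bounded mean degree \cite{BC15} and for heavy-tailed matrices \cite{BGM}, with rate functions that depend on the entries. For the Laplacian of a dense inhomogeneous graph, Hazra, den Hollander and Markering \cite{HHM} studied large deviations of the norm at speed $N^2$. We know of no large deviation principle (LDP) for the ESD in the setting of \cite{BDJ} or \cite{CH}, even for Gaussian weights.

{\bf Main contribution of the article:} We prove that the three assumptions of \cite{CH} imply a full LDP with speed $N$, whose rate function depends only on the limiting graphon. For unit variances it is
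\[
I(\mu\boxplus\semi)=H(\mu\,|\,\gamma)-\frac14\Big(\int t\,d\mu(t)\Big)^2,
\]
where $H$ is relative entropy, and $I=\infty$ on measures which are not of this form with $H(\mu|\gamma)<\infty$. Gaussian weights, random signs, weights with no moment beyond the second, and Erd\H{o}s--R\'enyi graphs with slowly diverging mean degree all have this same rate function. Given the other two assumptions, we also show that Lindeberg's condition, the convergence of the ESD to the limit in \cite{CH}, and the LDP are equivalent. These results concern the weak topology and say nothing about the extreme eigenvalues.

The proof has two parts. First, outside an event of superexponentially small probability, the spectrum is an operator-valued free convolution of the diagonal with a semicircular element. Second, the row sums satisfy a universal version of Sanov's theorem, in which their correlations survive through the signless Laplacian of the graphon. The first part also applies to dependent edges. We use it to find the limiting Laplacian spectrum of exponential random graphs with a unique, constant and stable optimal graphon. In general this limit differs from that of the Erd\H{o}s--R\'enyi graph of the same density.

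Several of our tools have earlier sources. The self-consistent equation goes back to Pastur and Girko (see \cite{Gir}). Its operator-valued meaning is due to Shlyakhtenko \cite{Shl}; see also \cite{ACDGM}. We use convex concentration as in Guionnet and Zeitouni \cite{GZ}. Concentration was used to pay for conditioning on the degrees in \cite{TVW}, and for a union bound over diagonal perturbations of a Gaussian matrix in \cite{JSS}. Our comparison with Gaussian entries is a multiplicative form of the Lindeberg principle of Chatterjee \cite{Cha}. A comparison on the exponential scale was made for spin glass dynamics in \cite{DLZ}. For $G(N,p)$, the correction to the entropy above agrees with the degree sequence model of McKay and Wormald \cite{MW}.

{\bf Outline of the article:} Section~\ref{sec:result} contains the setting and the main results. Section~\ref{sec:examples} applies them to inhomogeneous Erd\H{o}s--R\'enyi graphs, regular graphons and exponential random graphs. Sections~\ref{sec:dec} and~\ref{sec:ldp} give the two parts of the proof of the LDP. The necessity of Lindeberg's condition is proved in Section~\ref{sec:nec}. The Appendix treats the self-consistent equation.

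\section{The setup and the results}\label{sec:result}
\subsection{Laplacian matrix}
For a real symmetric $N\times N$ matrix $B$ with eigenvalues $\lambda_i$, let $\ESD(B)=N^{-1}\sum_i\delta_{\lambda_i}$. Let $X_{ij}$, $1\le i<j\le N$, be independent real random variables with finite variances $\sigma_{ij}^2\ge0$. Their laws may depend on $N$. Put
\[
a_{ij}=a_{ji}=\frac{X_{ij}-\E X_{ij}}{\sqrt N},\qquad a_{ii}=0,\qquad s_{ij}=\E a_{ij}^2,\qquad \xi_i=-\sum_ja_{ij}.
\]
The centered adjacency matrix and the centered Laplacian are
\[
A_N^0=(a_{ij}),\qquad \Delta_N^0=A_N^0+\diag(\xi).
\]

We write $\gamma_{b,v}$ for the normal law with mean $b$ and variance $v$, with $\gamma_{b,0}=\delta_b$ and $\gamma=\gamma_{0,1}$. The Stieltjes transform of $\nu$ is $g_\nu(z)=\int(t-z)^{-1}d\nu(t)$. The weak topology on the space $\mathcal P(\R)$ of probability measures is given by the metric
\[
\rho(\nu,\nu')=\sum_{k\ge1}2^{-k}|g_\nu(z_k)-g_{\nu'}(z_k)|,\qquad z_k=\mathrm i(2+1/k).
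\]
For large deviations we use the terminology of \cite{DZ}. Every LDP below has speed $N$. A sequence of probabilities $p_N$ is \emph{superexponentially small} if $N^{-1}\log p_N\to-\infty$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

\subsection{Graphons and the assumptions}
A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The cut norm of a kernel $U$ is $\|U\|_\Box=\sup_{S,S'}|\int_{S\times S'}U|$. The cut metric $\delta_\Box$ is the cut norm distance minimized over measure preserving relabelings. We identify a vector in $\R^N$ with a step function on the intervals $I_i=[\frac{i-1}N,\frac iN)$, and $\|\cdot\|_q$ is the norm of $L^q[0,1]$. Let $W_N$ be the graphon equal to $Ns_{ij}$ on $I_i\times I_j$. The assumptions are those of \cite{CH}.
\begin{enumerate}[label=\textbf{L.\arabic*}]
\item\label{L1} ({\bf Bounded variance}) $\sigma_{ij}^2\le1$ for all $i,j,N$.
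\item\label{L2} ({\bf Lindeberg's condition}) For every $\delta>0$, $\ N^{-1}\sum_{i,j}\E[a_{ij}^2\one(|a_{ij}|>\delta)]\to0$.
\item\label{L3} ({\bf Graphon convergence}) $\delta_\Box(W_N,W)\to0$ for some graphon $W$.
\end{enumerate}
Under \ref{L3} the indices can be permuted so that $\|W_N-W\|_\Box\to0$ \cite[Lemma 5.3]{BCLSV}. This does not change the spectrum, and we always use such a labeling.

Let $T_U$ be the integral operator with kernel $U$. If $U$ is symmetric and $|U|\le1$, then $T_U$ is compact on $L^2$, and
\begin{equation}\label{eq:cut}
\|T_U\|^4\le\Tr T_U^4\le4\|U\|_\Box
\end{equation}
by \cite[Lemma 8.12]{Lov}. The \emph{degree function} of $W$ is $d=T_W1$. The \emph{signless Laplacian} of $W$ is the operator $Q_W\alpha=d\alpha+T_W\alpha$. It satisfies
\[
\langle\alpha,Q_W\alpha\rangle=\frac12\iint W(x,y)(\alpha(x)+\alpha(y))^2\,dx\,dy,\qquad 0\le Q_W\le2.
\]

\subsection{Profiles and free convolution}
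Let $\M$ be the space of probability measures $\pi(dx,dr)=dx\,\pi_x(dr)$ on $[0,1]\times\R$ with uniform first marginal, with the weak topology. The \emph{profile} $\pi[u]\in\M$ of a function or vector $u$ is the image of Lebesgue measure under $x\mapsto(x,u(x))$. For $\pi\in\M$ and $\im z\ge2$, consider the equation
\begin{equation}\label{eq:dyson}
m(x,z)=\int\frac{\pi_x(dr)}{r-z-\int_0^1W(x,y)m(y,z)\,dy}.
\end{equation}

\begin{lemma}\label{lem:gamma}
\begin{enumerate}[label=(\alph*)]
\item Equation \eqref{eq:dyson} has a unique solution $m(\cdot,z)\in L^\infty$ with $\im m\ge0$. There is a unique $\Gamma_W(\pi)\in\mathcal P(\R)$ whose Stieltjes transform is $\int_0^1m(x,z)\,dx$ for $\im z\ge2$.
\item If graphons $W^n$ converge to $W$ in cut norm and $\pi^n\to\pi$ in $\M$, then $\Gamma_{W^n}(\pi^n)\to\Gamma_W(\pi)$.
\item If $\int r^2d\pi<\infty$, then $\Gamma_W(\pi)$ has mean $\int r\,d\pi$ and second moment $\int r^2d\pi+\iint W$.
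\end{enumerate}
\end{lemma}

The proof is in the Appendix. Equation \eqref{eq:dyson} is the equation for the sum of a diagonal operator with profile $\pi$ and an operator-valued semicircular element with covariance $W$ \cite{Shl}. If $W\equiv1$ and $\mu$ is the second marginal of $\pi$, it gives $g(z)=g_\mu(z+g(z))$ for $g=\int m\,dx$. Hence
\begin{equation}\label{eq:pastur}
\Gamma_1(\pi)=\mu\boxplus\semi;
\end{equation}
see \cite{Bia}. The same equation shows that $\mu\boxplus\semi$ determines $\mu$.

\subsection{Large deviations for the spectral distribution of the Laplacian}
For $\pi\in\M$ with $\int r^2d\pi<\infty$, let $b(x)=\int r\,\pi_x(dr)$ and define
\begin{equation}\label{eq:J}
J_W(\pi)=\int_0^1H\big(\pi_x\,\big|\,\gamma_{b(x),d(x)}\big)\,dx+\sup_{\alpha\in L^2}\Big\{\langle\alpha,b\rangle-\frac12\langle\alpha,Q_W\alpha\rangle\Big\}.
\end{equation}
For all other $\pi$ put $J_W(\pi)=\infty$. The first term is the cost of changing the shape of the local law of the row sums. The second is the cost of moving their local mean, and equals $\frac12\langle b,Q_W^{-1}b\rangle$ when $Q_W$ is invertible.

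\begin{theorem}\label{thm:main}
Assume \ref{L1}--\ref{L3}. Then $\ESD(\Delta_N^0)$ satisfies the LDP in $\mathcal P(\R)$ with speed $N$ and good rate function
\[
I_W(\nu)=\inf\{J_W(\pi):\pi\in\M,\ \Gamma_W(\pi)=\nu\}.
\]
More precisely, the pair $(\pi[\xi],\ESD(\Delta_N^0))$ satisfies the LDP with the good rate function equal to $J_W(\pi)$ if $\nu=\Gamma_W(\pi)$, and to $\infty$ otherwise.
\end{theorem}

The second term in \eqref{eq:J} is at least $\|b\|_2^2/4$, so $I_W$ has the unique zero
\[
\nu_W=\Gamma_W\big(dx\,\gamma_{0,d(x)}(dr)\big).
\]
Thus $\ESD(\Delta_N^0)\to\nu_W$ almost surely, with exponentially small deviation probabilities. In particular, the limit in \cite{CH} is the operator-valued free convolution $\nu_W$. The speed $N$ is the correct one whenever $W\ne0$. Indeed, $\pi_x=\gamma_{2d(x),d(x)}$ has $J_W(\pi)=\iint W$, and $\Gamma_W(\pi)$ has nonzero mean.

Lindeberg's condition cannot be weakened.

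\begin{theorem}\label{thm:nec}
Assume \ref{L1} and \ref{L3}. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Condition \ref{L2} holds.
\item $\ESD(\Delta_N^0)$ satisfies the LDP with speed $N$ and rate function $I_W$.
\item $\ESD(\Delta_N^0)\to\nu_W$ weakly in probability.
\end{enumerate}
\end{theorem}

\subsection{Identification of the rate function}
For a constant graphon the variational problem can be solved. This case includes i.i.d.\ entries of variance one, with no further assumption.

\begin{corollary}\label{cor:hom}
Assume \ref{L1}--\ref{L3} with $W\equiv1$. The rate function of $\ESD(\Delta_N^0)$ is
\[
I_1(\nu)=\begin{cases}H(\mu\,|\,\gamma)-\frac14\big(\int t\,d\mu\big)^2&\text{if }\nu=\mu\boxplus\semi\text{ with }H(\mu\,|\,\gamma)<\infty,\\ \infty&\text{otherwise.}\end{cases}
\]
\end{corollary}

\begin{remark}
The measures $\mu\boxplus\semi$ have no atoms \cite{Bia}, so $\nu\mapsto\nu((0,\infty))$ is continuous at every point where $I_1$ is finite. By contraction, the fraction of positive eigenvalues satisfies a universal LDP in the setting of Corollary~\ref{cor:hom}. Its rate function is finite on all of $[0,1]$, as one sees by translating a uniform law $\mu$. For a Gaussian Wigner matrix, deviations of this fraction have speed $N^2$.
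\end{remark}

\subsection{Decoupling of the diagonal}
In \cite{BDJ,CH} the diagonal of the Laplacian is replaced by an independent one with independent entries. This replacement changes the rate function, since it loses the correlations described by $T_W$. We use instead a statement which holds for all diagonals at once.

\begin{theorem}\label{thm:dec}
Assume \ref{L1} and \ref{L2}, and let
\[
\mathcal D_N=\sup_{u\in\R^N}\rho\Big(\ESD\big(A_N^0+\diag(u)\big),\ \Gamma_{W_N}(\pi[u])\Big).
\]
For every $\vep>0$, $\PP(\mathcal D_N>\vep)$ is superexponentially small. If $|a_{ij}|\le\delta_N$ almost surely for all $i,j$, where $\delta_N\to0$, then $\PP(\mathcal D_N>\vep)\le\exp(-c(\vep)N/\delta_N^2)$ for large $N$.
\end{theorem}

\section{Some examples}\label{sec:examples}
In this section $L_N$ is the usual graph Laplacian, that is, the degree matrix minus the adjacency matrix. The change of sign from $\Delta_N^0$ is harmless, because $J_W$ is invariant under $r\mapsto-r$ and $\Gamma_W$ commutes with this reflection.

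\subsection{Inhomogeneous Erd\H{o}s--R\'enyi graphs}
\begin{prop}
\begin{enumerate}[label=(\alph*)]
\item Join $i$ and $j$ independently with probability $\vep_Nw_{ij}$, where $w_{ij}\in[0,1]$, $\vep_N\to0$ and $N\vep_N\to\infty$. Suppose that the step graphons of $(w_{ij})$ converge to $W$ in the cut metric. Then the ESD of $(L_N-\E L_N)/\sqrt{N\vep_N}$ satisfies the LDP with rate function $I_W$.
\item For $G(N,p)$ with $p=p_N$ and $Np(1-p)\to\infty$, the ESD of $(L_N-NpI)/\sqrt{Np(1-p)}$ satisfies the LDP with rate function $I_1$.
\end{enumerate}
\end{prop}
\begin{proof}
In (a), let $X_{ij}$ be the edge indicator divided by $\sqrt{\vep_N}$. Then $\sigma_{ij}^2=w_{ij}(1-\vep_Nw_{ij})$ and $|a_{ij}|\le(N\vep_N)^{-1/2}$, so \ref{L1}--\ref{L3} hold. In (b), divide by $\sqrt{p(1-p)}$ instead, and note that $\E L_N-NpI$ has rank one.
\end{proof}

\subsection{Regular graphons}
Suppose that the degree function is a constant $d>0$. Then $\nu_W$ is the dilation of $\gamma\boxplus\semi$ by $\sqrt d$, so the limit does not distinguish these graphons. The rate function does see their community structure, through a phase transition. Let $\lambda\in[0,d]$ be the top of the spectrum of $T_W$ on functions of mean zero. Put $v_c=1+d/\lambda$, with $v_c=\infty$ if $\lambda=0$.

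\begin{prop}
For such $W$ and $v>0$, the infimum of $I_W$ over measures with mean zero and second moment $d(1+v)$ equals
\[
\frac12(v-1-\log v)\quad\text{if }v\le v_c,\qquad\qquad\frac{d\,v}{2(d+\lambda)}-\frac12\log v_c\quad\text{if }v>v_c.
\]
\end{prop}
\begin{proof}
By Lemma~\ref{lem:gamma}(c), the constraints on $\pi$ are $\int b=0$ and $\|b\|_2^2=d(v-w)$, where $w=d^{-1}\int\Var(\pi_x)\,dx$. Normal laws maximize entropy at given variance. With Jensen's inequality and the choice $\alpha=b/(d+\lambda)$, this gives
\[
J_W(\pi)\ge\frac12(w-1-\log w)+\frac{d(v-w)}{2(d+\lambda)}.
\]
Equality holds if $\pi_x=\gamma_{b(x),dw}$ and $T_Wb=\lambda b$. Such a $b$ of any prescribed norm exists when $\lambda>0$, by compactness. The right side is minimized over $w\in(0,v]$ at $w=\min(v,v_c)$.
\end{proof}

Up to $v_c$, the cheapest way to widen the spectrum is to inflate all row sums equally. Beyond $v_c$, their local mean aligns with a second eigenfunction of the graphon.

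\subsection{Exponential random graphs}
Fix finite simple graphs $F_1,\dots,F_s$, where $F_l$ has $e_l$ edges, and real numbers $\beta_l$. Let $\mathcal T=\sum_l\beta_l\,t(F_l,\cdot)$, where $t$ is the homomorphism density. The exponential random graph on $N$ vertices has law
\[
\PP_\beta(G)=\mathcal Z_N^{-1}\exp\big(N^2\mathcal T(G)\big).
\]
Put $h(t)=t\log t+(1-t)\log(1-t)$. Chatterjee and Diaconis \cite[Theorems 3.1 and 3.2]{CD} proved that $N^{-2}\log\mathcal Z_N$ converges to the maximum of $\mathcal T(U)-\frac12\iint h(U)$ over graphons $U$. They also proved that the cut distance from $G$ to the set of maximizers tends to zero in probability.

\begin{theorem}\label{thm:ergm}
Suppose that the maximizer is unique and is a constant $p\in(0,1)$. Suppose also that $p(1-p)\theta<1$, where
\[
\theta=\sum_l\beta_l\,p^{e_l-2}\sum_{v\in V(F_l)}\deg(v)(\deg(v)-1).
\]
Let $\kappa_N$ be a median of the degrees of $G$. Then, weakly in $\PP_\beta$-probability,
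\[
\ESD\bigg(\frac{L_N-\kappa_NI}{\sqrt{Np(1-p)}}\bigg)\longrightarrow\gamma_{0,\tau^2}\boxplus\semi,\qquad\tau^2=\frac1{1-p(1-p)\theta}.
\]
\end{theorem}

Suppose that $\beta_l\ge0$ whenever $e_l\ge2$. Then all maximizers are constant \cite[Theorem 4.1]{CD}. The condition on $\theta$ is then automatic, because maximality gives
\[
\theta\le\sum_l\beta_le_l(e_l-1)p^{e_l-2}\le\frac1{2p(1-p)}.
\]
In the edge--triangle model with triangle parameter $\beta_2$, we have $\theta=6\beta_2p$. Gaussian fluctuations of degrees were found earlier for the two-star model \cite{MX} and for ferromagnetic models \cite{Win}. We prove the form that we need.

\begin{proof}
\textbf{Part 1: Reduction to the degrees.} Let $\PP$ be the law of $G(N,p)$. By the results just quoted,
\[
N^{-2}H(\PP_\beta|\PP)=\E_\beta\mathcal T(G)-N^{-2}\log\mathcal Z_N-N^{-2}\E_\beta\log\PP(G)\longrightarrow0.
\]
Theorem~\ref{thm:dec} gives $\PP(\mathcal D_N>\vep)\le e^{-cN^2}$. The entropy inequality
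\[
\PP_\beta(E)\le\frac{H(\PP_\beta|\PP)+\log2}{\log(1/\PP(E))}
\]
therefore shows that $\mathcal D_N\to0$ in $\PP_\beta$-probability.

Put $u_i=(\kappa_N-\deg(i))/\sqrt{Np(1-p)}$. The matrix in the theorem is $-(A_N^0+\diag(u))$, up to a matrix of rank one and a matrix of norm $O(N^{-1/2})$. By Lemma~\ref{lem:gamma}(b) and \eqref{eq:pastur}, it suffices to prove that the empirical law of $u$ tends to $\gamma_{0,\tau^2}$ in probability.

\textbf{Part 2: The conditional law of $k$ rows.} Fix $k$ and let $V'=\{k+1,\dots,N\}$. For $i\le k$ let $x_i\in\{0,1\}^{V'}$ record the neighbors of $i$ in $V'$. Condition on all other edges. We may argue along a deterministic sequence of conditionings for which the graph on $V'$ tends to $p$ in cut norm. Write
\[
N^2\mathcal T(G)=\text{const}+\sum_{i\le k}f(x_i)+\mathcal R(x_1,\dots,x_k).
\]
Here $f(x_i)$ collects the injective maps $V(F_l)\to\{1,\dots,N\}$ whose image meets $\{1,\dots,k\}$ exactly in $i$. It is a multilinear polynomial, the same for all $i$, and its partial derivatives of order $q$ are $O(N^{1-q})$ on $[-1,1]^{V'}$.

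The term $\mathcal R$ collects the remaining maps that meet $\{1,\dots,k\}$. There are $O(N^{|V(F_l)|-2})$ of these, and $O(N^{|V(F_l)|-3})$ of them use a given vertex of $V'$. Thus $\mathcal R$ is bounded and changes by $O(1/N)$ when one coordinate changes. Its variance under any product measure is $O(1/N)$.

Let $\bar w$ denote the average of the coordinates of $w$, and put
\[
f_0(t)=\sum_l\beta_l\sum_{v\in V(F_l)}p^{e_l-\deg(v)}t^{\deg(v)}.
\]
Replace the edge factors inside $V'$ by $p$ one at a time, as in the counting lemma. For each $q\ge0$ this gives
\begin{equation}\label{eq:count}
\nabla^qf(w)[y_1,\dots,y_q]=Nf_0^{(q)}(\bar w)\,\bar y_1\cdots\bar y_q+o(N),
\end{equation}
uniformly in $w,y_1,\dots,y_q\in[-1,1]^{V'}$.

Maximality of $p$ among constants gives $f_0'(p)=h'(p)$. Also $f_0''(p)=\theta<h''(p)$. So $p$ is the unique maximizer of $f_0-h$ on some interval $[p-\vep_0,p+\vep_0]$. Let $w^*$ maximize $f(w)-\sum_jh(w_j)$ over $w\in[0,1]^{V'}$ with $|\bar w-p|\le\vep_0$. Comparison with $w\equiv p$, using \eqref{eq:count} and $h''\ge4$, yields $N^{-1}\sum_j(w_j^*-p)^2\to0$. The constraint on $\bar w$ is therefore inactive, and $h'(w_j^*)=\partial_jf(w^*)$ for all $j$. In particular the $w_j^*$ stay away from $0$ and $1$.

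Let $P_*$ be the product Bernoulli law with means $w_j^*$, and write $y=x-w^*$. Taylor's formula gives
\[
e^{f(x)}\ \propto\ P_*(x)\exp\Big(\frac\theta2Y^2+\frac12y^TBy+\sum_{q\ge3}f_q(y)\Big),\qquad Y=\frac1{\sqrt N}\sum_jy_j.
\]
Here $B=\nabla^2f(w^*)-\frac\theta N\one\one^T$, and the $f_q$ are the finitely many higher Taylor terms. The entries of $B$ are $O(1/N)$, and $\|B\|\to0$ by \eqref{eq:count} and \eqref{eq:cut}.

\textbf{Part 3: Passing to the limit.} Let $\mathcal E=\{|Y|\le\vep\sqrt N\}$. We claim that for small fixed $\vep$, the exponential above, multiplied by $\one_{\mathcal E}$, is uniformly integrable under $P_*$. We use three estimates.
\begin{itemize}
\item Bernstein's inequality gives $P_*(|Y|>t)\le2\exp\big(-t^2/(2p(1-p)+2\vep)\big)$ for $t\le\vep\sqrt N$ and large $N$.
\item The form $y^TBy$ has bounded mean, $\|B\|_{\rm HS}=O(1)$ and $\|B\|\to0$. By the Hanson--Wright inequality \cite{RV}, each exponential moment of $|y^TBy|$ is bounded for large $N$.
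\item For $q\ge3$, $f_q$ is multilinear with second moment $O(N^{2-q})$. Hypercontractivity gives $P_*(|f_q|>t)\le C\exp(-ct^{2/q}N^{1-2/q})$. This is at most $C\exp(-c\vep^{-1/3}t)$ for $t\le\vep N$. On $\mathcal E$ we have $|f_q|\le C\vep^3N+o(N)\le\vep N$, by \eqref{eq:count}.
\end{itemize}
Since $p(1-p)\theta<1$, H\"older's inequality proves the claim. Here the exponents are fixed first, and $\vep$ is chosen afterwards.

Under $P_*$ we have $f_q\to0$ in probability, and $Y$ converges in law to $\gamma_{0,p(1-p)}$. Moreover, $Y$ and $y^TBy$ are asymptotically independent. To see this, note that the diagonal part of the quadratic form has vanishing variance. The off-diagonal part and $Y$ are multilinear with influences $O(1/N)$. By the invariance principle \cite{MOO}, their joint limit laws do not change if the $y_j$ are replaced by normal variables with the same variances. For normal variables, projecting out the direction that defines $Y$ changes the quadratic form by $o(1)$ in $L^2$, since $\|B\|\to0$.

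Consequently, under the conditional law restricted to $\mathcal E$ in each row, $Y_1,\dots,Y_k$ converge to independent centered normal variables with variance $p(1-p)\tau^2$. The restriction has probability tending to one, because cut convergence and exchangeability give $\deg(i)/N\to p$ in probability.

Finally, $\deg(i)=\sum_jw_j^*+\sqrt NY_i+O(k)$, and the first term does not depend on $i$. Let $\mu_N$ be the empirical law of the numbers $\deg(i)/\sqrt{Np(1-p)}$, $i\le N$. By exchangeability, the first $k$ of them are a uniform sample without replacement. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to this sample and to its normal limit. For the Kolmogorov distance $d_K$ we obtain
\[
\limsup_N\E_\beta\inf_{b\in\R}d_K(\mu_N,\gamma_{b,\tau^2})\le C/\sqrt k,
\]
with $C$ absolute. Let $k\to\infty$ and center at the median.
\end{proof}

\section{Proof of Theorem \ref{thm:dec}}\label{sec:dec}
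At a given precision only finitely many of the points $z_k$ matter, so fix $z=z_k$. Write $g(B)=N^{-1}\Tr(B-z)^{-1}$. Resolvents at $z$ have norm at most $1/2$, so the resolvent identity gives
\begin{equation}\label{eq:pert}
|g(B)-g(B')|\le\min\big\{N^{-1}\operatorname{rank}(B-B'),\ N^{-1/2}\|B-B'\|_{\rm HS}\big\}.
\end{equation}

\textbf{Part 1: Truncation.} By \ref{L2} there is a sequence $\delta_N\to0$ such that
\[
\ell_N:=\frac1N\sum_{i,j}\E[a_{ij}^2\one(|a_{ij}|>\delta_N)]=o(\delta_N^2).
\]
Let $\mathcal N$ be the number of pairs $i<j$ with $|a_{ij}|>\delta_N$. It is a sum of independent indicators with mean at most $N\ell_N/\delta_N^2$. Hence, for large $N$,
\begin{equation}\label{eq:large}
\PP(\mathcal N\ge\vep N)\le\Big(\frac{e\,\ell_N}{\vep\,\delta_N^2}\Big)^{\vep N},
\end{equation}
which is superexponentially small. This is why no exponential moments are needed.

Let $\hat A$ have entries $\hat a_{ij}=a_{ij}\one(|a_{ij}|\le\delta_N)-\E[a_{ij}\one(|a_{ij}|\le\delta_N)]$, with variances $\hat s_{ij}$. Then
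\[
|\hat a_{ij}|\le2\delta_N,\qquad\hat s_{ij}\le s_{ij},\qquad\frac1N\sum_{i,j}(s_{ij}-\hat s_{ij})\le2\ell_N.
\]
Put $\hat g(u)=g(\hat A+\diag(u))$. By \eqref{eq:pert},
\begin{equation}\label{eq:trunc}
\sup_u\big|g(A_N^0+\diag(u))-\hat g(u)\big|\le2\mathcal N/N+\sqrt{\ell_N}.
\end{equation}
For the second assertion of the theorem we use the given $\delta_N$. Then $\hat A=A_N^0$ and $\mathcal N=\ell_N=0$.

\textbf{Part 2: The mean.} Fix $u$. Let $G=(\hat A+\diag(u)-z)^{-1}$, and let $G^{(i)}$ be the resolvent of the minor without row and column $i$. The Schur complement formula reads
\[
G_{ii}=\frac1{u_i-z-Y_i},\qquad Y_i=\sum_{j,l\ne i}\hat a_{ij}G^{(i)}_{jl}\hat a_{il},\qquad\im Y_i\ge0.
\]
Given $G^{(i)}$, the variable $Y_i$ has mean $\sum_{j\neq i}\hat s_{ij}G^{(i)}_{jj}$ and variance at most
\[
C\sum_j\E\hat a_{ij}^4+CN^{-2}\|G^{(i)}\|_{\rm HS}^2\le C(\delta_N^2+N^{-1}).
\]
Deleting or changing one row and column changes $G$ by a matrix of rank at most two and norm at most one. It therefore changes $\sum_j\hat s_{ij}G_{jj}$ by at most $2/N$. So $G^{(i)}$ can be replaced by $G$ in the conditional mean at cost $2/N$. Also, the Efron--Stein inequality over the $N$ rows of the upper triangle bounds the variance of this sum by $C/N$. With $\bar m_j=\E G_{jj}$, we get
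\[
\frac1N\sum_i\E\Big|Y_i-\sum_js_{ij}\bar m_j\Big|\le C(\delta_N+N^{-1/2}+\ell_N).
\]
Thus $\bar m$ solves \eqref{eq:dyson} for $(W_N,\pi[u])$ up to an error of this size in $L^1$. The right side of \eqref{eq:dyson} is a contraction in $L^1$ with constant $1/4$ on functions with nonnegative imaginary part. Hence
\begin{equation}\label{eq:mean}
\sup_u\big|\E\hat g(u)-g_{\Gamma_{W_N}(\pi[u])}(z)\big|\longrightarrow0.
\end{equation}

\textbf{Part 3: Concentration.} The real and imaginary parts of $t\mapsto(t-z)^{-1}$ have integrable second derivatives. So each is a difference of two convex $C$-Lipschitz functions. For such a function $f$, the map
\[
(\hat a_{ij})_{i<j}\mapsto N^{-1}\Tr f(\hat A+\diag(u))
\]
is convex and $CN^{-1/2}$-Lipschitz \cite{GZ}. By Talagrand's inequality, a convex $K$-Lipschitz function of independent variables bounded by $\delta$ deviates from its mean by $\vep$ with probability at most $C\exp(-c\vep^2/(K\delta)^2)$. Therefore, for each $u$,
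\begin{equation}\label{eq:conc}
\PP\big(|\hat g(u)-\E\hat g(u)|>\vep\big)\le C\exp(-c\vep^2N/\delta_N^2).
\end{equation}

\textbf{Part 4: Uniformity in $u$.} Let $e_i$ be the standard basis vectors and $|\cdot|$ the Euclidean norm. Since $(u_i-z)Ge_i=e_i-G\hat Ae_i$,
\[
\Big|\frac{\partial\hat g}{\partial u_i}\Big|=\frac{|(G^2)_{ii}|}N\le\frac{|Ge_i|^2}N\le\frac{2(1+|\hat Ae_i|^2)}{N(1+u_i^2)}.
\]
So $\hat g$ is Lipschitz for the distance $\max_i|\arctan u_i-\arctan u_i'|$, with constant $2+2\|\hat A\|_{\rm HS}^2/N$. We have $\E\|\hat A\|_{\rm HS}^2\le N$, and Chernoff's bound gives $\PP(\|\hat A\|_{\rm HS}^2>2N)\le\exp(-cN/\delta_N^2)$. Outside this event $\hat g-\E\hat g$ is $10$-Lipschitz.

For this distance, $\R^N$ has an $\vep$-net with at most $(C/\vep)^N$ points when $\vep<1$. Since $\delta_N\to0$, a union bound in \eqref{eq:conc} gives, for large $N$,
\[
\PP\Big(\sup_u|\hat g(u)-\E\hat g(u)|>11\vep\Big)\le\exp(-c(\vep)N/\delta_N^2).
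\]
Together with \eqref{eq:large}, \eqref{eq:trunc} and \eqref{eq:mean}, this proves both assertions.\qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:hom}}\label{sec:ldp}
\subsection{Preparatory lemmas for Theorem \ref{thm:main}}
Throughout this section we assume \ref{L1}--\ref{L3}. We give $\M$ the bounded Lipschitz metric, in which the distance between $\pi[u]$ and $\pi[u']$ is at most $\|u-u'\|_1$. We need two standard facts. First, if $\pi^n\to\pi$ in $\M$, then
\begin{equation}\label{eq:young}
\int f\,d\pi^n\to\int f\,d\pi\quad\text{for bounded $f$, measurable in $x$ and continuous in $r$.}
\end{equation}
Indeed, by the Scorza Dragoni theorem, $f$ agrees with a continuous function with the same bound except for $x$ in a set of arbitrarily small Lebesgue measure.

Second, let $Z\in\R^N$ have i.i.d.\ standard normal coordinates. Then $\pi[Z]$ satisfies the LDP in $\M$ with good rate function
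\[
\mathcal H(\zeta)=\int_0^1H(\zeta_x\,|\,\gamma)\,dx.
\]
This is Sanov's theorem on dyadic blocks combined with the Dawson--G\"artner theorem \cite[Theorems 6.2.10 and 4.6.1]{DZ}.

Let $\xi^g$ be the vector $\xi$ formed from independent centered normal entries $a_{ij}^g$ with variances $s_{ij}$. The covariance matrix of $\xi^g$ is the restriction of $Q_{W_N}$ to the invariant subspace of step functions. So we can realize $\xi^g=Q_{W_N}^{1/2}Z$. The first lemma says that this square root is diagonal up to a convergent compact part. Write $d_N=T_{W_N}1$, and $M_f$ for multiplication by $f$.

\begin{lemma}\label{lem:sqrt}
The operator $K=Q_W^{1/2}-M_{\sqrt d}$ is compact on $L^2$, and $K_N=Q_{W_N}^{1/2}-M_{\sqrt{d_N}}$ converges to $K$ in operator norm.
\end{lemma}
\begin{proof}
By \eqref{eq:cut}, $T_{W_N}\to T_W$ in norm. Hence $d_N\to d$ in $L^2$, and the self-adjoint contractions $M_{d_N}$ converge strongly to $M_d$. Since $T_W$ is compact, $M_{d_N}^jT_{W_N}M_{d_N}^l\to M_d^jT_WM_d^l$ in norm for all $j,l\ge0$.

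For a polynomial $P$, the operator $P(Q_{W_N})-P(M_{d_N})$ is a linear combination of products of such terms. It therefore converges in norm to the compact operator $P(Q_W)-P(M_d)$. Now approximate the square root by polynomials uniformly on $[0,2]$.
\end{proof}

\begin{lemma}\label{lem:gauss}
The profile $\pi[\xi^g]$ satisfies the LDP in $\M$ with good rate function $J_W$.
\end{lemma}
\begin{proof}
Let $\M_R=\{\zeta\in\M:\int r^2d\zeta\le R^2\}$, which is compact. Since $\E e^{Z_1^2/4}\le e$,
\begin{equation}\label{eq:chi}
\PP(\|Z\|_2>R)\le e^{-N(R^2/4-1)},\qquad\int r^2d\zeta\le4(\mathcal H(\zeta)+1).
\end{equation}
Put $\tilde\xi=\sqrt d\,Z+KZ$. On the event $\|Z\|_2\le R$,
\[
\|\xi^g-\tilde\xi\|_1\le R\big(\|\sqrt{d_N}-\sqrt d\|_2+\|K_N-K\|\big)\longrightarrow0.
\]
So $\pi[\xi^g]$ and $\pi[\tilde\xi]$ are exponentially equivalent.

For $\zeta\in\bigcup_R\M_R$ put $\beta(x)=\int r\,\zeta_x(dr)$. Let $\Psi(\zeta)$ be the image of $\zeta$ under
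\[
(x,r)\mapsto\big(x,\ \sqrt{d(x)}\,r+(K\beta)(x)\big).
\]
Then $\pi[\tilde\xi]=\Psi(\pi[Z])$. The map $\Psi$ is continuous on each $\M_R$. Indeed, if $\zeta^n\to\zeta$ in $\M_R$, then $\beta^n\to\beta$ weakly in $L^2$ by uniform integrability. Compactness gives $K\beta^n\to K\beta$ in $L^2$. In a bounded Lipschitz test function we may thus replace $K\beta^n$ by $K\beta$, and then apply \eqref{eq:young}.

This continuity is enough for the contraction principle. For a closed set $F$, apply the upper bound for $\pi[Z]$ to the closed set $\Psi^{-1}(F)\cap\M_R$, use \eqref{eq:chi}, and let $R\to\infty$. For an open set $O\ni\Psi(\zeta)$ with $\mathcal H(\zeta)<\infty$, take $R^2/4-1>\mathcal H(\zeta)$. Some open $V\ni\zeta$ satisfies $V\cap\M_R\subset\Psi^{-1}(O)$, so
\[
\PP(\pi[\tilde\xi]\in O)\ge\PP(\pi[Z]\in V)-\PP(\|Z\|_2>R)\ge e^{-N\mathcal H(\zeta)-o(N)}.
\]
Each level set of $\mathcal H$ lies in some $\M_R$. We therefore obtain the LDP with the good rate function $\inf\{\mathcal H(\zeta):\Psi(\zeta)=\pi\}$.

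It remains to identify this infimum with $J_W(\pi)$. Both are infinite unless $\int r^2d\pi<\infty$. We have
\[
\mathcal H(\zeta)=\int_0^1H(\zeta_x\,|\,\gamma_{\beta(x),1})\,dx+\frac12\|\beta\|_2^2.
\]
The relation $\Psi(\zeta)=\pi$ says that $b=Q_W^{1/2}\beta$, and that $\pi_x$ is the image of $\zeta_x$ under $r\mapsto\sqrt{d(x)}(r-\beta(x))+b(x)$. Fix $\beta$ with $Q_W^{1/2}\beta=b$. Where $d(x)>0$, the law $\zeta_x$ is determined, and $H(\zeta_x|\gamma_{\beta(x),1})=H(\pi_x|\gamma_{b(x),d(x)})$. Where $d(x)=0$, we need $\pi_x=\delta_{b(x)}$, and the best choice $\zeta_x=\gamma_{\beta(x),1}$ gives the same identity. Finally, by the spectral theorem, $\inf\{\frac12\|\beta\|_2^2:Q_W^{1/2}\beta=b\}$ equals the supremum in \eqref{eq:J}.
\end{proof}

To compare exponentially small probabilities we need a relative error bound in Lindeberg's method. Call $f:[0,1]\times\R\to\R$ a \emph{test function} if $f$ and its first three derivatives in $r$ are bounded and continuous. Test functions generate the topology of $\M$.

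\begin{lemma}[Gaussianisation on the exponential scale]\label{lem:lind}
Let $f_1,\dots,f_k$ be test functions, and let $\varphi:\R^k\to\R$ be bounded with bounded continuous derivatives up to order three. Put $\Phi(\pi)=\varphi(\int f_1d\pi,\dots,\int f_kd\pi)$. Then
\[
\log\E e^{N\Phi(\pi[\xi])}-\log\E e^{N\Phi(\pi[\xi^g])}=o(N).
\]
\end{lemma}
\begin{proof}
Freeze all entries except $a_{ij}=a_{ji}=t$, and write $F(t)=N\Phi(\pi[\xi])$. Only $\xi_i$ and $\xi_j$ depend on $t$. So each $\int f_l\,d\pi[\xi]$ has oscillation $O(1/N)$ over $t\in\R$, and its first three derivatives are $O(1/N)$. It follows that $\psi(t)=e^{F(t)-F(0)}$ satisfies
\[
C^{-1}\le\psi\le C,\qquad|\psi'|+|\psi''|+|\psi'''|\le C,
\]
uniformly in $t$, $N$ and the frozen entries. Its second order Taylor remainder at $0$ is at most $C\min(t^2,|t|^3)$. The variables $a_{ij}$ and $a_{ij}^g$ have the same first two moments, so
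\[
|\E\psi(a_{ij})-\E\psi(a^g_{ij})|\le C\epsilon_{ij},\qquad\epsilon_{ij}=\E\min(a_{ij}^2,|a_{ij}|^3)+\E|a^g_{ij}|^3.
\]
Since $\psi\ge C^{-1}$, the ratio of $\E e^{F(a_{ij})}$ to $\E e^{F(a^g_{ij})}$ lies between $e^{-C\epsilon_{ij}}$ and $e^{C\epsilon_{ij}}$. These bounds persist after integration over the frozen entries.

Replacing the entries one at a time, we bound the difference of logarithms by $C\sum_{i<j}\epsilon_{ij}$. For every $\delta>0$,
\[
\frac1N\sum_{i<j}\epsilon_{ij}\le\delta+\frac1N\sum_{i,j}\E[a_{ij}^2\one(|a_{ij}|>\delta)]+\frac C{\sqrt N}.
\]
The lemma follows from \ref{L2}.
\end{proof}

\begin{lemma}\label{lem:sanov}
The profile $\pi[\xi]$ is exponentially tight and satisfies the LDP in $\M$ with good rate function $J_W$.
\end{lemma}
\begin{proof}
Fix $\pi\in\M$ and test functions $f_1,\dots,f_k$. Let
\[
U_\vep=\Big\{\pi'\in\M:\max_l\Big|\int f_l\,d\pi'-\int f_l\,d\pi\Big|<\vep\Big\}.
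\]
Given $L>0$, choose $\varphi\le0$ so that $\Phi=0$ on $U_\vep$ and $\Phi=-L$ outside $U_{2\vep}$. Lemma~\ref{lem:lind} gives
\begin{equation}\label{eq:compare}
\PP(\pi[\xi]\in U_\vep)\le e^{o(N)}\big(\PP(\pi[\xi^g]\in U_{2\vep})+e^{-LN}\big),
\end{equation}
and the same inequality with $\xi$ and $\xi^g$ exchanged.

The exchanged inequality with $L>J_W(\pi)$, together with Lemma~\ref{lem:gauss}, gives the lower bound of the LDP. By \eqref{eq:compare} and lower semicontinuity of $J_W$, for each $t<J_W(\pi)$ there is a neighborhood $U$ of $\pi$ with $\limsup N^{-1}\log\PP(\pi[\xi]\in U)\le-t$. This gives the upper bound on compact sets.

It remains to prove exponential tightness. Take a test function with $\one(|r|>R+1)\le f\le\one(|r|>R)$. The same comparison and $\|\xi^g\|_2^2\le2\|Z\|_2^2$ give, for all $k$ and $L$,
\[
\PP\big(\pi[\xi](|r|>R+1)>1/k\big)\le e^{o(N)}\big(\PP(\|Z\|_2^2\ge R^2/(4k))+e^{-LN}\big).
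\]
By \eqref{eq:chi} there is $R_k$ such that $\PP(\pi[\xi](|r|>R_k)>1/k)\le e^{-kN}$ for all large $N$. After increasing $R_k$, this holds for every $N$. The set $\bigcap_{k\ge k_0}\{\pi:\pi(|r|>R_k)\le1/k\}$ is compact, and its complement has probability at most $2e^{-k_0N}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Take $u=\xi$ in Theorem~\ref{thm:dec}. This shows that $\ESD(\Delta_N^0)$ and $\Gamma_{W_N}(\pi[\xi])$ are exponentially equivalent. By Lemma~\ref{lem:gamma}(b), $\Gamma_W$ is continuous and $\Gamma_{W_N}\to\Gamma_W$ uniformly on compact subsets of $\M$. Since $\pi[\xi]$ is exponentially tight, the pairs
\[
\big(\pi[\xi],\ESD(\Delta_N^0)\big)\quad\text{and}\quad\big(\pi[\xi],\Gamma_W(\pi[\xi])\big)
\]
are exponentially equivalent. The second pair satisfies the stated LDP by Lemma~\ref{lem:sanov} and the contraction principle. Hence so does the first \cite[Theorems 4.2.1 and 4.2.13]{DZ}. Projection on the second coordinate completes the proof.\qed

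\begin{proof}[Proof of Corollary~\ref{cor:hom}]
For $W\equiv1$, the operator $T_W$ is the orthogonal projection on constants, so $Q_W^{-1}=I-\frac12T_W$. If $\int r^2d\pi<\infty$, then \eqref{eq:J} becomes
\[
J_1(\pi)=\int_0^1H(\pi_x\,|\,\gamma)\,dx-\frac14\Big(\int r\,d\pi\Big)^2.
\]
By \eqref{eq:pastur}, fixing $\Gamma_1(\pi)$ is the same as fixing the second marginal $\mu$ of $\pi$. By convexity of relative entropy, the minimum is then attained at $\pi_x\equiv\mu$. Finally, $H(\mu|\gamma)<\infty$ implies that $\mu$ has a finite second moment.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}\label{sec:nec}
Theorem~\ref{thm:main} shows that (i) implies (ii). Since $I_W$ is good and vanishes only at $\nu_W$, (ii) implies (iii). Assume (iii). By Lemma~\ref{lem:gamma}(c),
\[
\frac1N\E\Tr(\Delta_N^0)^2=2\iint W_N\longrightarrow2\iint W=\int t^2d\nu_W.
\]
Therefore
\begin{equation}\label{eq:ui}
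\frac1N\E\Tr f(\Delta_N^0)\longrightarrow\int f\,d\nu_W\quad\text{for continuous $f$ of at most quadratic growth.}
\end{equation}

\textbf{Part 1: Very large entries.} We show that
\[
\omega(R):=\limsup_N\frac1N\sum_{i,j}\E[a_{ij}^2\one(|a_{ij}|>R)]\longrightarrow0\quad\text{as }R\to\infty.
\]
Let $R\ge6$ and $f(t)=(|t|-R/4)_+^2$. By convexity, $\Tr f(\Delta_N^0)\ge\sum_if(\xi_i)$. For fixed $i$, the events
\[
E_j=\Big\{|a_{ij}|>R,\ \Big|\sum_{l\ne j}a_{il}\Big|\le R/4,\ \max_{l\ne j}|a_{il}|\le R\Big\}
\]
are disjoint, and $f(\xi_i)\ge a_{ij}^2/4$ on $E_j$. The last two conditions in $E_j$ are independent of $a_{ij}$. By Chebyshev's inequality they fail with probability at most $17/R^2\le1/2$. Hence \eqref{eq:ui} gives $\omega(R)\le8\int f\,d\nu_W$, which tends to zero.

\textbf{Part 2: Moments.} For an edge $e=\{i,j\}$ put $P_e=(e_i-e_j)(e_i-e_j)^T$. Let $\tilde\Delta=-\sum_e\tilde a_eP_e$ be a Laplacian with independent centered entries of variance at most $1/N$. In the expansion of $\E\Tr\tilde\Delta^q$, a term vanishes unless its edges form a connected graph and each of them occurs at least twice. We have $P_e^2=2P_e$, and $\Tr P_eP_{e'}=\Tr(P_eP_{e'})^2=1$ for distinct adjacent edges. With $\tilde d_i=\sum_j\E\tilde a_{ij}^2$, this gives
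\begin{equation}\label{eq:four}
\E\Tr\tilde\Delta^4=9\sum_i\tilde d_i^2+8\sum_{i,j}\E\tilde a_{ij}^4+O(1).
\end{equation}
If $|\tilde a_{ij}|\le R$, then also $\E\Tr\tilde\Delta^6\le C_RN$, since a connected graph with $k$ edges has at most $k+1$ vertices.

Normal entries with variances $s_{ij}$ satisfy \ref{L2}. Theorem~\ref{thm:main}, \eqref{eq:four} and Fatou's lemma therefore give
\begin{equation}\label{eq:nine}
\int t^4d\nu_W\le9\int_0^1d(x)^2dx.
\end{equation}

\textbf{Part 3: Entries of order one.} Fix $R\ge1$. Let $C_{ij}$ be events of probability $1/N$, independent of each other and of the matrix. Put $B_{ij}=\{|a_{ij}|>R\}\cup C_{ij}$. Define $\tilde a_{ij}=a_{ij}$ outside $B_{ij}$, and $\tilde a_{ij}=\E[a_{ij}\,|\,B_{ij}]$ on $B_{ij}$. Since $a_{ij}$ is centered,
\[
|\E[a_{ij}\one_{B_{ij}}]|\le\E[|a_{ij}|\one(|a_{ij}|>R)]\le\frac1{NR},\qquad\PP(B_{ij})\ge\frac1N.
\]
Thus $|\tilde a_{ij}|\le R$. The Laplacian $\tilde\Delta$ with these entries is a conditional expectation of $\Delta_N^0$.

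Let $f_L$ equal $t^4$ on $[-L,L]$ and continue it by its tangent lines. It is convex, and $t^4-t^6/L^2\le f_L(t)\le t^4$. By \eqref{eq:ui} and Jensen's inequality for the convex function $\Tr f_L$,
\[
\int t^4d\nu_W\ge\lim_N\frac1N\E\Tr f_L(\Delta_N^0)\ge\limsup_N\frac1N\E\Tr\tilde\Delta^4-\frac{C_R}{L^2}.
\]
Let $L\to\infty$. For $q=2,4$ we have $\E\tilde a_{ij}^q\ge(1-1/N)\E[a_{ij}^q\one(|a_{ij}|\le R)]$. Since $d_N\to d$ in $L^2$, it follows that $\liminf N^{-1}\sum_i\tilde d_i^2\ge\int d^2-2\omega(R)$. Now \eqref{eq:four} and \eqref{eq:nine} give
\[
8\limsup_N\frac1N\sum_{i,j}\E[a_{ij}^4\one(|a_{ij}|\le R)]\le18\,\omega(R).
\]
The left side is nondecreasing in $R$, and the right side tends to zero. So the left side vanishes for every $R$. For $\delta>0$,
\[
a^2\one(|a|>\delta)\le\delta^{-2}a^4\one(|a|\le R)+a^2\one(|a|>R).
\]
The upper limit of the sum in \ref{L2} is therefore at most $\omega(R)$ for every $R$. This proves (i).\qed

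\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
For a function $v$ with $\im v\ge0$, put
\[
F_\pi(v)(x)=\int\frac{\pi_x(dr)}{r-z-v(x)}.
\]
Then $\im F_\pi(v)\ge0$ and $|F_\pi(v)|\le1/\im z$. For $\im z\ge2$ we have $|F_\pi(v)-F_\pi(v')|\le|v-v'|/4$ pointwise. The operator $T_W$ preserves positivity and has norm at most one on every $L^q$.

(a) The map $m\mapsto F_\pi(T_Wm)$ is a contraction, which gives existence and uniqueness of $m$. Let $m_k$, $k\ge1$, be its iterates starting from $0$. They are defined and analytic for all $\im z>0$. The function $g_k=\int m_k\,dx$ has nonnegative imaginary part. By dominated convergence, $-\mathrm i\eta\,g_k(\mathrm i\eta)\to1$ as $\eta\to\infty$. So $g_k$ is the Stieltjes transform of a probability measure. Any vague limit point of these measures has transform $g=\int m\,dx$ on $\im z\ge2$, which determines it. It has mass one, because \eqref{eq:dyson} gives $-\mathrm i\eta\,g(\mathrm i\eta)\to1$.

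(b) Fix $z$. Let $v=T_Wm$, and let $v^n$ be the corresponding function for $(W^n,\pi^n)$. By \eqref{eq:young}, $F_{\pi^n}(v)\to F_\pi(v)=m$ weakly in $L^2$. The operator $T_W$ is compact and $\|T_{W^n}-T_W\|\to0$, so $T_{W^n}F_{\pi^n}(v)\to v$ in $L^2$. The function $v^n$ is the fixed point of $T_{W^n}F_{\pi^n}$, which is a contraction in $L^2$ with constant $1/4$. Hence $v^n\to v$ in $L^2$, and
\[
\int F_{\pi^n}(v^n)\,dx=\int F_{\pi^n}(v)\,dx+o(1)\longrightarrow\int m\,dx.
\]

(c) Let $z=\mathrm i\eta$ with $\eta\to\infty$. Then $zm\to-1$ and $zv\to-d$, pointwise and boundedly. If $\mu$ is the second marginal of $\pi$, then
\[
z^3\big(g(z)-g_\mu(z)\big)=\int\frac{z^3v(x)}{(r-z)(r-z-v(x))}\,d\pi\longrightarrow-\iint W.
\]
Therefore
\[
g(z)=-\frac1z-\frac1{z^2}\int r\,d\pi-\frac1{z^3}\Big(\int r^2d\pi+\iint W\Big)+o(\eta^{-3}).
\]
By the Hamburger--Nevanlinna theorem \cite[Theorem 3.2.1]{Akh}, the coefficients of this expansion are the moments of $\Gamma_W(\pi)$.
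\end{proof}

\end{document}
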